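\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\DD}{\mathbb D}
\newcommand{\TT}{\mathbb T}
\newcommand{\RR}{\mathcal R}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}

\title{The order of a kernel: stationary covariances\\ from stable systems of order four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel is stability-compatible if it is the covariance of an almost surely BIBO-stable impulse response. We ask how many states such a random system needs, and define the order of a kernel as the least bound on the McMillan degree under which it has a stable realization. For nonzero stationary kernels only two values occur. The order is four if the spectral measure has a density satisfying the Szeg\H{o} condition. Otherwise it is infinite, and even exponentially decaying realizations fail to exist. In particular, the radial-basis-function (RBF) kernel is exactly the covariance of an explicit random stable system of order four, and of none of order three. We then characterize finite order for all kernels that become stationary after a polynomial filter, with a bound linear in the degree of the filter. This covers ARIMA models and fractional Brownian motion. Finally, a kernel generated by an $n$-dimensional state-space model is stability-compatible if and only if its order is at most $n+4$. For even $n$, order at least $n+2$ can be necessary.
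\end{abstract}

\section{Introduction}

Linear system identification has two main ways of describing an unknown stable system. Parametric methods bound its order. Kernel methods assign a covariance to its impulse response \cite{PDN,COL}, and the usual Gaussian priors then generate systems of infinite order.

Pillonetto and Bisiacco \cite{PB} recently showed that a covariance restricts the sample paths much less once Gaussianity is dropped. They call a kernel $K$ \emph{stability-compatible} if some zero-mean process with covariance $K$ has paths in $\ell_1$. Their Theorem~1 states that this happens exactly when $\mathcal H_K\cap\ell_1$ is dense in the reproducing kernel Hilbert space $\mathcal H_K$. For stationary kernels they prove that a spectral density satisfying the Szeg\H{o} condition is sufficient. Their proof yields finite impulse responses, but of random and unbounded length.

The question studied here is whether the order can be bounded, and by what number. The density argument of \cite{PB} cannot decide this, because the systems of order at most $n$ do not form a linear space.

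The closest earlier results concern mixtures of single modes. Dinuzzo \cite{Din} built kernels from real exponentials. Zorzi and Chiuso \cite{ZC} represented the tuned/correlated (TC) kernel and its relatives as mixtures of damped sinusoids. Kernels of the form $\int p^i\bar p^{\,j}d\nu(p)$, with $\nu$ on the closed unit disk, were characterized by Atzmon \cite{Atz} and, through subnormality of a shift, by Singh, Sznaier and Ljung \cite{SSL}. In these representations a stationary kernel has all its poles on the unit circle, since stable poles would give $K(k,k)=\int|p|^{2k}d\nu\to0$.

Our first result is that a \emph{double} complex pole removes this obstruction. Every stationary kernel with a Szeg\H{o} density, however irregular, is the covariance of a random stable system of order four. Order three is never enough, and the Szeg\H{o} condition is necessary for any bound. The construction rests on the classical Littlewood--Paley identity \cite{Gar}. For white noise it is a continuous tight frame of rational functions, related to the rational wavelets used for approximation in \cite{PRKD}.

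We next allow nonstationary kernels containing integrators or undamped resonances. The difficulty is to cancel these modes in every sample path while keeping the covariance exact and the order bounded. We do this with a general lemma that enforces $m$ linear constraints by combining only $m+2$ sample paths. For state-space kernels, a second construction gives a bound that is optimal up to an additive constant.

Section~\ref{sec:order} defines the order of a kernel. Section~\ref{sec:stat} computes it for stationary kernels. Sections~\ref{sec:diff} and~\ref{sec:ss} treat kernels with stationary differences and state-space kernels. Two lemmas are proved in the appendices.

\section{The order of a kernel}
\label{sec:order}

Kernels are real and positive semidefinite on $\mathbb N=\{1,2,\ldots\}$. A \emph{realization} of $K$ is a real zero-mean process $g$ with $\E[g_ig_j]=K(i,j)$. We write $\DD$ and $\TT$ for the open unit disk and the unit circle, $\mathcal A$ and $\sigma$ for their normalized Lebesgue measures, and $H^1,H^2$ for the Hardy spaces of $\DD$.

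Let $(Sg)_k=g_{k+1}$. A real sequence $g$ has \emph{order} $n$ if the monic polynomial $a$ of least degree with $a(S)g=0$ has degree $n$. Equivalently, $G(z)=\sum_kg_kz^{-k}$ has McMillan degree $n$. The zeros of $a$, counted with multiplicity, are the \emph{poles} of $g$. They all lie in $\DD$ if and only if $g_k\to0$. Let $\RR_n$ be the set of sequences of order at most $n$ with all poles in $\DD$. It is invariant under scaling and under $b(S)$ for every real polynomial $b$, and $\RR_n+\RR_{n'}\subset\RR_{n+n'}$.

\begin{definition}[Order of a kernel]
The \emph{order} $\ord K$ is the least $n$ such that $K$ has a realization with $\PP(g\in\RR_n)=1$. If there is no such $n$, we set $\ord K=\infty$.
\end{definition}

For example, the representation in \cite{ZC} shows that the TC kernel has order at most two.

Let $\mathcal E$ be the space of sequences with $|g_k|\le C\rho^k$ for some $C$ and some $\rho<1$. Thus $\RR_n\subset\mathcal E\subset\ell_1$. If $R(z)=\sum_{l\ge0}R_lz^l$ is analytic in $\DD$, then $R(S)=\sum_lR_lS^l$ acts on $\mathcal E$, and the map $R\mapsto R(S)$ is multiplicative.

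\paragraph{Mixing}
We use the following device from the proof of \cite[Theorem~1]{PB}. Suppose that
\[
K(i,j)=\int\E\bigl[g^{(t)}_ig^{(t)}_j\bigr]\,d\nu(t)
\]
for a $\sigma$-finite measure $\nu$ and a measurable family of processes. Independently of these processes, draw $\tau$ with a positive density $\varrho$ with respect to $\nu$, and a fair random sign. Then $\pm g^{(\tau)}/\sqrt{\varrho(\tau)}$ is a realization of $K$.

\paragraph{A tool for lower bounds}
For $\chi\in C^\infty(\TT)$ write $\chi(z)=\sum_{j\in\mathbb Z}\chi_jz^{-j}$ and
\[
(\chi*g)_k=\sum_{j\ge1}\chi_{k-j}g_j .
\]
If $K(j,j)$ grows at most polynomially, this series converges in $L^2$, so its variance depends only on $K$. The next lemma, proved in Appendix~\ref{app:cluster}, bounds the variance in a frequency band by the number of nearby poles.

\begin{lemma}
\label{lem:cluster}
Let $g$ have finite second moments and paths in $\RR_n$. Let $V\subset\mathbb C$ be an open set containing the support of $\chi\in C^\infty(\TT)$, and let $m\ge1$. If $g$ almost surely has at most $m$ poles in $V$, then
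\[
\E|(\chi*g)_k|^2=o(k^{2m-2})\qquad(k\to\infty).
\]
\end{lemma}

\section{Characterization for stationary kernels}
\label{sec:stat}

A stationary kernel has the form $K(i,j)=\int_\TT z^{i-j}d\mu(z)$. We call its spectral measure $\mu$ \emph{regular} if
\[
d\mu=f\,d\sigma\qquad\text{and}\qquad\int_\TT\log f\,d\sigma>-\infty .
\]
In that case $f=|W|^2$ a.e.\ for an outer function $W\in H^2$ \cite[Chapter~II]{Gar}.

\begin{theorem}
\label{thm:stat}
For a nonzero stationary kernel $K$, the following are equivalent:
\begin{enumerate}
\item $K$ has a realization with paths in $\mathcal E$;
\item $\ord K<\infty$;
\item $\ord K=4$;
\item $\mu$ is regular.
\end{enumerate}
If they hold, let $p\in\DD$ have any positive density $\varrho$ with respect to $\mathcal A$. Let $\xi=\xi_1+\mathrm i\xi_2$, where $\xi_1,\xi_2$ are standard Gaussian and $p,\xi_1,\xi_2$ are independent. Then
\begin{equation}
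g_k=\sqrt{\frac{\log|p|^{-2}}{\varrho(p)}}\;
\re\Bigl[\xi\bigl(kp^{k-1}W(p)+p^kW'(p)\bigr)\Bigr]
\label{eq:prior}
\end{equation}
is a realization of $K$ with paths in $\RR_4$.
\end{theorem}

\begin{proof}
The implications $3\Rightarrow2\Rightarrow1$ are immediate.

\emph{$4\Rightarrow3$, upper bound.} We have $l^2\int_0^1t^{l-1}\log(1/t)\,dt=1$ for $l\ge1$. Integration in polar coordinates therefore gives the Littlewood--Paley identity
\[
\int_\DD|F'(p)|^2\log|p|^{-2}\,d\mathcal A(p)=\|F\|_{H^2}^2\in[0,\infty]
\]
for every $F$ analytic in $\DD$ with $F(0)=0$.

The paths of \eqref{eq:prior} are annihilated by $(S-p)^2(S-\bar p)^2$, so they lie in $\RR_4$. The factor multiplying $\xi$ is $(z^kW)'(p)$. Let $R$ be analytic in $\DD$ with real coefficients. Then $(R(S)g)_1$ is given by \eqref{eq:prior} with this factor replaced by $(zRW)'(p)$. Since $\E(\re[\xi c])^2=|c|^2$ for $c\in\mathbb C$, we get
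\begin{equation}
\E\,(R(S)g)_1^2=\|RW\|_{H^2}^2\in[0,\infty].
\label{eq:iso}
\end{equation}
For polynomials $R$ the right-hand side is $\int|R|^2d\mu$, so $\E[g_ig_j]=K(i,j)$ by polarization. The mean is zero by symmetry of $\xi$. Hence $\ord K\le4$.

\emph{$4\Rightarrow3$, lower bound.} For any realization of $K$ and any $\chi\in C^\infty(\TT)$,
\begin{equation}
\E|(\chi*g)_k|^2=\int_\TT\Bigl|\sum_{j<k}\chi_jz^{-j}\Bigr|^2d\mu
\longrightarrow\int_\TT|\chi|^2d\mu .
\label{eq:band}
\end{equation}
Let $V$ be the open upper half-plane and take $\chi\ne0$ supported in $V$. The limit is positive, because $f>0$ a.e. A real sequence of order at most three has at most one pole in $V$. Lemma~\ref{lem:cluster} with $m=1$ therefore excludes realizations in $\RR_3$.

\emph{$1\Rightarrow4$.} We truncate as in \cite{PB}, and then obtain absolute continuity as Yafaev \cite{Yaf} does for closable Toeplitz forms. Let $g$ be a realization in $\mathcal E$. The events
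\[
\Omega_N=\{|g_k|\le Ne^{-k/N}\text{ for all }k\}
\]
increase to an event of probability one. The numbers $h^N_k=\E[g_k\,g_1\mathbf 1_{\Omega_N}]$ are $O(e^{-k/N})$, so $G_N(z)=\sum_{k\ge1}h_k^Nz^{-k}$ is analytic for $|z|>e^{-1/N}$.

Let $P$ be the orthogonal projection onto the closed complex span of the $g_k$ in $L^2(\PP)$. Let $J$ be the isometry from this span into $L^2(\mu)$ with $Jg_k=z^k$, and put $\phi_N=\overline{JP(g_1\mathbf 1_{\Omega_N})}$. Then
\[
h_k^N=\int z^k\phi_N\,d\mu\quad(k\ge1),\qquad\phi_N\to\bar z\ \text{ in }L^2(\mu).
\]
The measure $\phi_N\,d\mu-G_N\,d\sigma$ annihilates $z^k$ for all $k\ge1$. By the F.~and M.~Riesz theorem \cite[Chapter~II]{Gar}, such a measure equals $F_N\,d\sigma$ with $F_N\in H^1$. Hence $\phi_N$ vanishes a.e.\ for the singular part of $\mu$. Letting $N\to\infty$ shows that this part is zero, so $d\mu=f\,d\sigma$.

Fix $N$ with $\phi_N\neq0$ in $L^2(\mu)$. The function $\Psi=G_N+F_N$ is analytic for $e^{-1/N}<|z|<1$, and $\Psi(\rho\,\cdot)\to\phi_Nf\ne0$ in $L^1(\sigma)$ as $\rho\uparrow1$. Since $\log|\Psi|$ is subharmonic, its mean over the circle of radius $\rho$ is a finite convex function of $\log\rho$. It is thus at least some constant $-C$ for $\rho$ near $1$. For every $\epsilon>0$,
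\[
\int\log(\epsilon+|\phi_Nf|)\,d\sigma
=\lim_{\rho\uparrow1}\int\log(\epsilon+|\Psi(\rho z)|)\,d\sigma\ge-C .
\]
Letting $\epsilon\downarrow0$ shows that $\log|\phi_Nf|$ is integrable. Finally,
\[
\log f=2\log|\phi_Nf|-\log(|\phi_N|^2f)\ge2\log|\phi_Nf|-|\phi_N|^2f ,
\]
and the right-hand side is integrable. Hence $\mu$ is regular.
\end{proof}

Nearly repeated poles are unavoidable, whatever bound on the order is allowed.

\begin{corollary}
Let $g$ realize a nonzero stationary kernel and have paths in some $\RR_n$. Then every neighborhood of every point of $\TT$ contains at least two poles of $g$ with positive probability.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:stat}, $f>0$ a.e. Apply \eqref{eq:band} and Lemma~\ref{lem:cluster} with $m=1$ and with $\chi\ne0$ supported in the neighborhood.
\end{proof}

\paragraph{A fourth-order RBF prior}
For $K(i,j)=e^{-\alpha(i-j)^2}$, the Jacobi triple product gives $f=|W|^2$ with
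\[
W(z)=\prod_{l\ge1}(1-e^{-2l\alpha})^{1/2}\,(1+e^{-(2l-1)\alpha}z).
\]
Formula \eqref{eq:prior} is then an explicit stable prior with the RBF covariance. It has four real parameters, and its pole density $\varrho$ can be chosen without affecting the covariance. Given $p$ it is Gaussian, so under Gaussian measurement noise the posterior mean reduces to integrals over the disk. The two-scale RBF prior of \cite{PB} has instead one latent binary variable per basis function.

\paragraph{A band-limited kernel}
Let $K(i,j)=r(i-j)$ with $r(k)=(\sin k/k)^2$. Its sections are summable, so it is stability-compatible by \cite[Proposition~1]{PB}. Its spectral density vanishes at frequencies $2<|\omega|\le\pi$. Thus it has BIBO-stable realizations but no exponentially stable one, even when the decay rate may be random.

\section{Kernels with stationary differences}
\label{sec:diff}

Let $a$ be a real monic polynomial of degree $d$. We call $K$ \emph{$a$-stationary} if $a(S)x$ has a stationary covariance for one, and hence every, realization $x$ of $K$. No condition is placed on the initial values $x_1,\ldots,x_d$. Factor $a=a_sa_u$ into monic polynomials, where $a_u$ collects the zeros with $|z|\ge1$, and put $m=\deg a_u$.

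\begin{theorem}
\label{thm:diff}
Let $K$ be $a$-stationary, and let $\mu$ be the spectral measure of $a(S)x$. Then $\ord K<\infty$ if and only if $K$ is stability-compatible and $\mu$ is regular or zero. In this case
\[
\ord K\le d+3m+8 .
\]
If $\mu$ is regular and
\begin{equation}
\int_\TT\frac{d\mu(z)}{|z-\zeta|^2}=\infty\qquad\text{for every zero $\zeta$ of $a_u$},
\label{eq:auto}
\end{equation}
then stability-compatibility holds automatically.
\end{theorem}

The main tool is the following lemma, proved in Appendix~\ref{app:constraints}. It allows quantities with infinite second moment to be set to zero without changing the covariance.

\begin{lemma}
\label{lem:constraints}
Let $x$ be a realization of $K$ on $(\Omega,\mathcal F,\PP)$. Let $\Lambda:\Omega\to\mathbb R^m$ be measurable, with $\E(\lambda^\top\Lambda)^2=\infty$ for every $\lambda\ne0$. Then there are random $c_i\in\mathbb R$ and $\omega_i\in\Omega$, $1\le i\le m+2$, such that
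\[
\sum_ic_i\,x(\omega_i)\ \text{ is a realization of }K
\qquad\text{and}\qquad
\sum_ic_i\Lambda(\omega_i)=0\ \text{ almost surely}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:diff}]
Necessity follows from Theorem~\ref{thm:stat}, since $\RR_n\subset\ell_1$ and $a(S)\RR_n\subset\RR_n$. For sufficiency, let $x^0$ be a realization of $K$ with paths in $\ell_1$, and let $w^0=a(S)x^0$.

\emph{Step 1: a realization of bounded order.} Let $w$ be the process \eqref{eq:prior} associated with $\mu$, taking $W=0$ if $\mu=0$. For $j\le d$ write $x^0_j=\hat x_j+\eta_j$, where $\hat x_j$ is the projection of $x_j^0$ onto the closed span of the $w_k^0$. Put
\[
x_j=J\hat x_j+\eta'_j\qquad(j\le d),
\]
where $J$ is the isometry $w^0_k\mapsto w_k$ and $\eta'$ is a copy of $\eta$ independent of $w$. Then $(x_1,\ldots,x_d,w)$ has zero mean and the same covariance as $(x^0_1,\ldots,x^0_d,w^0)$. Defining $x_k$ for $k>d$ by the recursion $a(S)x=w$ gives a realization of $K$ with $a(S)x\in\RR_4$. It may have poles at the zeros of $a_u$.

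\emph{Step 2: stability as a set of linear constraints.} For a sequence $g$ with $a(S)g\in\mathcal E$ and a real polynomial $q$ of degree less than $m$, define
\[
\Lambda_q(g)=\bigl(q(S)a_s(S)g\bigr)_1-\bigl(R(S)\,a(S)g\bigr)_1,
\qquad R=q/a_u .
\]
The function $R$ is analytic in $\DD$, and $\Lambda_q(g)$ is linear in both $q$ and $g$. We claim that
\begin{equation}
a(S)g\in\RR_N\ \text{ and }\ \Lambda_q(g)=0\text{ for all }q
\quad\Longrightarrow\quad g\in\RR_{N+d-m}.
\label{eq:stab}
\end{equation}
Put $y=a_s(S)g$ and $\tilde y=(1/a_u)(S)\,a(S)g$. Every polynomial that annihilates $a(S)g$ annihilates $\tilde y$, so $\tilde y\in\RR_N$. Moreover $a_u(S)(y-\tilde y)=0$, and the constraints say that the first $m$ entries of $y-\tilde y$ vanish. Hence $a_s(S)g=\tilde y\in\RR_N$, which proves \eqref{eq:stab}.

\emph{Step 3: if $\E\Lambda_q(x)^2<\infty$, then $\Lambda_q(x)=0$ almost surely.} The first term of $\Lambda_q(x)$ is square integrable, so the second is too. By \eqref{eq:iso}, $RW\in H^2$, and therefore
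\begin{equation}
\int_\TT|R|^2d\mu<\infty .
\label{eq:Rfinite}
\end{equation}
Let $R^\rho(z)=R(\rho z)$ for $0<\rho<1$. If $|z|=1\le|\zeta|$, then
\begin{equation}
|z-\zeta|\le(1-\rho)+|\rho z-\zeta|\le2|\rho z-\zeta| .
\label{eq:dilate}
\end{equation}
Write $R=q_1/a_1$ in lowest terms. Since $|q_1|+|a_1|$ is bounded away from zero on $\TT$, \eqref{eq:dilate} gives $|R^\rho|\le C/|a_1|\le C'(1+|R|)$ on $\TT$.

Define $\Lambda^\rho$ like $\Lambda_q$, with $R^\rho$ in place of $R$. By \eqref{eq:iso}, \eqref{eq:Rfinite} and dominated convergence,
\[
\E\bigl(\Lambda^\rho(x)-\Lambda_q(x)\bigr)^2=\int|R^\rho-R|^2d\mu\longrightarrow0
\qquad(\rho\uparrow1).
\]
The Taylor coefficients of $R^\rho$ are summable, so the series defining $\Lambda^\rho(x)$ and $\Lambda^\rho(x^0)$ converge both pathwise and in $L^2$. The two families thus have the same joint second moments. Hence $\Lambda^\rho(x^0)$ converges in $L^2$ to a variable with second moment $\E\Lambda_q(x)^2$.

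On the other hand,
\[
\Lambda^\rho(x^0)=\bigl(\theta^\rho(S)\,a_s(S)x^0\bigr)_1,\qquad\theta^\rho=q-a_uR^\rho .
\]
By \eqref{eq:dilate} the functions $\theta^\rho$ are uniformly bounded on $\TT$, and they tend to zero a.e. Consequently
\[
|\Lambda^\rho(x^0)|\le\|\theta^\rho\|_{H^2}\,\|a_s(S)x^0\|_2\longrightarrow0
\quad\text{almost surely}.
\]
The $L^2$ limit is therefore zero, and $\E\Lambda_q(x)^2=0$.

\emph{Step 4: conclusion.} The polynomials $q$ with $\Lambda_q(x)=0$ a.s.\ form a finite-dimensional space. After discarding a null set, these functionals vanish on every path of $x$. Choose a basis $q_1,\ldots,q_{m'}$ of a complement of this space, with $m'\le m$. If $m'=0$, take $g=x$. Otherwise, by Step~3, Lemma~\ref{lem:constraints} applies to $\Lambda=(\Lambda_{q_j}(x))_{j\le m'}$, and we take $g=\sum_ic_ix(\omega_i)$. In both cases $g$ realizes $K$, all $\Lambda_q(g)$ vanish, and $a(S)g\in\RR_{4(m+2)}$. By \eqref{eq:stab}, $g\in\RR_{d+3m+8}$.

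Finally, stability of $x^0$ was used only in Step~3. If $q\ne0$, then $R$ has a pole at some zero of $a_u$, so \eqref{eq:auto} rules out \eqref{eq:Rfinite}. Under \eqref{eq:auto} we thus have $\E\Lambda_q(x)^2=\infty$ for all $q\neq0$, and the proof works with an arbitrary realization $x^0$.
\end{proof}

\paragraph{Fractional Brownian motion}
Let $K(i,j)=\frac12(i^{2H}+j^{2H}-|i-j|^{2H})$ with $0<H<1$, and take $a(z)=z-1$. The spectral density of the increments is comparable to $|\omega|^{1-2H}$ on $[-\pi,\pi]$ \cite[Chapter~2]{Ber}. So $\mu$ is regular and satisfies \eqref{eq:auto}. Theorem~\ref{thm:diff}, together with Theorem~\ref{thm:stat} applied to the increments, gives
\[
4\le\ord K\le12\qquad\text{for every }H .
\]

\paragraph{Some structure is needed}
For general kernels, exponential stability does not imply finite order. Let $K$ be diagonal, with $K(k,k)=1$ if $k$ is a square and $0$ otherwise. Mixing unit impulses gives a realization with finitely supported paths. However, a sequence in $\RR_n$ with $n$ consecutive zeros vanishes from then on, so $\ord K=\infty$.

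\section{State-space kernels}
\label{sec:ss}

A \emph{state-space kernel of dimension $n$} is the covariance of the scalar output of
\begin{equation}
s_1=Fe_0,\qquad s_{k+1}=As_k+Be_k,\qquad x_k=Cs_k+De_k\qquad(k\ge1).
\label{eq:ss}
\end{equation}
Here $s_k\in\mathbb R^n$, and $e_0,e_1,\ldots$ are uncorrelated zero-mean vectors with identity covariance. The matrix $A$ need not be stable. Related models with decaying noise are used for kernel design in \cite{Chen}. For this class the bound of Theorem~\ref{thm:diff} can be improved considerably.

\begin{theorem}
\label{thm:ss}
A state-space kernel of dimension $n$ is stability-compatible if and only if $\ord K\le n+4$.
\end{theorem}

\begin{proof}
Finite order implies stability-compatibility. For the converse, we apply a smoother with a random regularization parameter to a fourth-order realization of white noise.

\emph{Step 1: the covariance.} Let $\mathcal U$ be the Hilbert space of square-summable deterministic inputs $e=(e_0,e_1,\ldots)$. The output of \eqref{eq:ss} is $(Te)_k=\langle\tau_k,e\rangle$ for some $\tau_k\in\mathcal U$, and $K(i,j)=\langle\tau_i,\tau_j\rangle$. Hence $T$ maps $(\ker T)^\perp$ isometrically onto $\mathcal H_K$.

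Regard $T$ as an operator from $\mathcal U$ to $\ell_2$ with domain $\{e:Te\in\ell_2\}$. It is closed, because each output coordinate is continuous. Its domain contains $\ker T$ and the preimage of $\mathcal H_K\cap\ell_1$, so it is dense by \cite[Theorem~1]{PB}. Therefore $Q=TT^*$ is self-adjoint and nonnegative, $Q^{1/2}$ and $T^*$ have the same domain, and $\|Q^{1/2}u\|=\|T^*u\|$ on it \cite[Section~VI.2]{Kato}. The unit vectors $\delta_k$ lie in this domain, with $T^*\delta_k=\tau_k$.

For $t>0$ let $Q_t=Q(I+tQ)^{-1}$, a bounded self-adjoint operator. Since $\int_0^\infty\lambda^2(1+t\lambda)^{-2}dt=\lambda$ for $\lambda\ge0$, the spectral theorem gives
\[
K(i,j)=\int_0^\infty\langle Q_t\delta_i,Q_t\delta_j\rangle\,dt .
\]
Let $v$ be the process \eqref{eq:prior} with $W=1$. It has identity covariance and paths in $\RR_4\subset\ell_2$. For $u\in\ell_2$ the series $\langle u,v\rangle$ converges both pathwise and in $L^2$, so $\E[\langle u,v\rangle\langle u',v\rangle]=\langle u,u'\rangle$. Hence
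\[
K(i,j)=\int_0^\infty\E\bigl[(Q_tv)_i(Q_tv)_j\bigr]\,dt .
\]
By mixing, it suffices to prove that $Q_t\RR_4\subset\RR_{n+4}$.

\emph{Step 2: the order.} Fix $v\in\RR_4$ and put
\[
g=Q_tv,\qquad u=(I+tQ)^{-1}v=v-tg,\qquad e=T^*u ,
\]
so that $g=Te$. Define polynomials of degree at most $n$ by
\[
a(z)=\det(zI-A)=\sum_ja_jz^j,\qquad
b(z)=a(z)\bigl(D+C(zI-A)^{-1}B\bigr)=\sum_jb_jz^j ,
\]
and let $\tilde a(z)=z^na(1/z)$ and $\tilde b(z)=z^nb(1/z)^\top$. The input--output equation of \eqref{eq:ss} is
\[
a(S)g=b(S)e ,
\]
where $S$ acts on $(e_k)_{k\ge1}$.

Now fix $k\ge1$ and a vector $c$. Let $e'_{k+n-j}=a_jc$ for $0\le j\le n$, and let all other entries of $e'$, including $e_0'$, be zero. This input has transform $z^{-k-n}a(z)c$, so its output has transform $z^{-k-n}b(z)c$ and finite support. The identity $\langle e,e'\rangle=\langle u,Te'\rangle$, for all $k$ and $c$, reads
\[
\tilde a(S)e=\tilde b(S)u .
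\]
Eliminating $e$ and substituting $u=v-tg$ gives
\[
\Delta(S)g=(b\tilde b)(S)v,\qquad\Delta=a\tilde a+t\,b\tilde b .
\]

On $\TT$ we have $z^{-n}\Delta=|a|^2+t\|b\|^2$. Thus $z^{-n}\Delta$ is a nonzero Laurent polynomial, of some degree $n'\le n$, invariant under $z\mapsto1/z$. It follows that $\Delta$ has $n-n'$ zeros at the origin and at most $n'$ other zeros in $\DD$.

Let $a_v$ be the minimal polynomial of $v$. Then $(a_v\Delta)(S)g=0$, so the minimal polynomial of $g$ divides $a_v\Delta$. All its zeros lie in $\DD$, because $g\in\ell_2$. Its degree is therefore at most $4+n$.
\end{proof}

The bound is optimal up to a small additive constant.

\begin{proposition}
Let $K$ be the covariance of scalar white noise passed, from rest, through the filter $z^n/a(z)$.
\begin{enumerate}
\item If $a(z)=(z-1)^n$, which gives the discrete spline kernel, then $n+1\le\ord K\le n+4$.
\item If $n$ is even and $a(z)=(z^2+1)^{n/2}$, then $n+2\le\ord K\le n+4$.
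\end{enumerate}
\end{proposition}

\begin{proof}
The process $a(S)x$ is white and the zeros of $a$ lie on $\TT$, so \eqref{eq:auto} holds. Hence $K$ is stability-compatible, and Theorem~\ref{thm:ss} gives the upper bounds.

In case~1 take $\zeta=1$, $m=n$, $V=\mathbb C$ and $\chi=1$. In case~2 take $\zeta=\mathrm i$ and $m=n/2$, let $V$ be the upper half-plane, and choose $\chi$ supported in $V$ with $\chi(\mathrm i)=1$. The impulse response of the filter satisfies
\[
h_j=j^{m-1}\bigl(\gamma\zeta^j+\gamma'\bar\zeta^{\,j}+o(1)\bigr),
\]
with $\gamma\ne0$, and with $\gamma'=0$ in case~1. Since the $\chi_j$ decay rapidly, dominated convergence gives $\sum_l\chi_lh_{j-l}=j^{m-1}(\gamma\zeta^j+o(1))$. Therefore, for some $c>0$ and all large $k$,
\[
\E|(\chi*x)_k|^2=\sum_{j<k}\Bigl|\sum_l\chi_lh_{j-l}\Bigr|^2\ge c\,k^{2m-1}.
\]
By Lemma~\ref{lem:cluster}, every stable realization of bounded order has at least $m+1$ poles in $V$ with positive probability. In case~2 their conjugates are poles as well.
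\end{proof}

For the random walk, the exact order is four. The lower bound follows from Theorem~\ref{thm:stat} applied to the increments. The upper bound follows as in \eqref{eq:prior} from the identity
\[
\min(i,j)=\int_\DD ij\,p^{i-1}\bar p^{\,j-1}\,\frac{1-|p|^2}{|1-p|^2}\,d\mathcal A(p),
\]
a special case of the local Dirichlet integral formula of Richter and Sundberg \cite{RS}.

\section{Conclusions}

A covariance of infinite rank can come from stable systems of very low order. For nonzero stationary kernels, an exponentially stable realization exists exactly when the spectral measure is regular, and four states are then necessary and sufficient. For kernels with stationary differences, finite order is characterized by stability-compatibility together with the same spectral condition. For state-space kernels, stability-compatibility alone gives a stable realization with at most four additional states.

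We have not determined the exact order of the higher spline kernels or of fractional Brownian motion with $H\ne1/2$. We have also not studied the estimation performance of the priors \eqref{eq:prior}, which will depend on the choice of the pole density.

\appendix

\section{Proof of Lemma~\ref{lem:cluster}}
\label{app:cluster}

Constants below depend only on $n,m,\chi$ and $V$. Fix a path and put $M=\max_{j\le n}|g_j|$. Write $G=b/(a_1a_2)$, where $a_1a_2$ is the minimal polynomial of the path and the monic factor $a_1$ collects the poles in $V$.

All poles lie in $\DD$, so the coefficients of $a_1$ and $a_2$ are bounded by a constant. The coefficients of the polynomial $b=a_1a_2G$ involve only $g_1,\ldots,g_n$, so they are bounded by $CM$. The zeros of $a_2$ lie outside $V$, so $|a_2|\ge1/C$ on the support of $\chi$. Hence $\psi=\chi b/a_2$ has norm at most $CM$ in $C^{m+1}(\TT)$, and its Fourier coefficients satisfy
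\[
|\psi_j|\le CM(1+|j|)^{-m-1}.
\]
Since $a_1$ has at most $m$ zeros, all in $\DD$, we have $1/a_1(z)=\sum_{l\ge0}h_lz^{-l}$ with $|h_l|\le(1+l)^{m-1}$. From $\chi G=\psi/a_1$ we obtain, for $k\ge1$,
\[
|(\chi*g)_k|\le\sum_{j\le k}|\psi_j||h_{k-j}|
\le CM(1+k)^{m-1}\sum_{j\in\mathbb Z}(1+|j|)^{-2}\le C'Mk^{m-1}.
\]
On every path, $\chi*g$ is a convolution of two summable sequences and so tends to zero. Since $\E M^2<\infty$, dominated convergence gives $k^{2-2m}\,\E|(\chi*g)_k|^2\to0$. \qed

\section{Proof of Lemma~\ref{lem:constraints}}
\label{app:constraints}

The proof uses two known devices: volume sampling \cite{DWH}, and the decomposition of a diagonally dominant form into squares with two terms each \cite{BCPT}.

For a sequence $u$, let $[u]$ be the kernel $(u_iu_j)_{i,j}$. An \emph{$s$-combination} is a random tuple $(c_i,\omega_i)_{i\le s}$ in $(\mathbb R\times\Omega)^s$. Its \emph{kernel} is $\E\bigl[\sum_ic_ix(\omega_i)\bigr]$, with the bracket just defined. Its \emph{load} is the measure
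\[
L(E)=\E\sum_ic_i^2\mathbf 1_E(\omega_i),\qquad E\in\mathcal F .
\]
It is \emph{balanced} if $\sum_ic_i\Lambda(\omega_i)=0$ almost surely. We use two facts.
\begin{itemize}
\item We have $\sum_i\E[c_ix(\omega_i)]=\int[x]\,dL$. By Cauchy--Schwarz, an $s$-combination with $L\le M\PP$ thus has kernel $\preceq sMK$.
\item Mixing countably many $s$-combinations as in Section~\ref{sec:order} gives an $s$-combination whose kernel and load are the sums of theirs. It is balanced if they all are.
\end{itemize}

\paragraph{Step 1: correctors with small load}
\emph{For $y\in\mathbb R^m$ and $\epsilon>0$ there is an $m$-combination with $\sum_ic_i\Lambda(\omega_i)=y$ and load at most $\epsilon^2\PP$, whose law depends measurably on $y$.}

Let $\PP_N$ be the restriction of $\PP$ to $\{\|\Lambda\|\le N\}$, and let $\Gamma_N=\int\Lambda\Lambda^\top d\PP_N$. For each unit vector $\lambda$, the number $\lambda^\top\Gamma_N\lambda$ increases to infinity. By compactness of the sphere, so does the least eigenvalue of $\Gamma_N$. Take the least integer $N$ with $\Gamma_N\succ0$ and $y^\top\Gamma_N^{-1}y\le\epsilon^2$.

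Write $\Lambda_i=\Lambda(\omega_i)$. Then
\begin{align*}
\int\det(\Lambda_1,\ldots,\Lambda_m)^2\,d\PP_N^{\otimes m}&=m!\,\det\Gamma_N,\\
\int\det(y,\Lambda_2,\ldots,\Lambda_m)^2\,d\PP_N^{\otimes(m-1)}&=(m-1)!\,\det\Gamma_N\;y^\top\Gamma_N^{-1}y .
\end{align*}
To check these identities, change coordinates so that $\Gamma_N=I$ and $y$ lies on the first axis, and expand the determinants.

Draw $(\omega_1,\ldots,\omega_m)$ with density $\det(\Lambda_1,\ldots,\Lambda_m)^2/(m!\det\Gamma_N)$ with respect to $\PP_N^{\otimes m}$, and solve $\sum_ic_i\Lambda_i=y$ by Cramer's rule. The squared denominator cancels against the density, so
\[
\E\,c_1^2\mathbf 1_E(\omega_1)
\le\frac{\PP_N(E)}{m!\det\Gamma_N}\int\det(y,\Lambda_2,\ldots,\Lambda_m)^2\,d\PP_N^{\otimes(m-1)}
\le\frac{\epsilon^2}{m}\PP(E).
\]
The same bound holds for the other indices, and summing proves the claim.

\paragraph{Step 2: an exchange identity}
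\emph{Let $\mathsf B$ be the kernel of a $2$-combination with load $L_X\le M\PP$, and let $\delta>0$. Then
\begin{equation}
\mathsf B+\delta K=\mathsf A+\mathsf B',
\label{eq:exchange}
\end{equation}
where $\mathsf A$ is the kernel of a balanced $(m+2)$-combination and $\mathsf B'$ is the kernel of a $2$-combination with load at most $\delta\PP$.}

Let $X_i=c_ix(\omega_i)$, $i=1,2$, be the two given terms. Conditionally on $(c_i,\omega_i)_{i\le2}$, apply Step~1 with $y=-c_1\Lambda(\omega_1)-c_2\Lambda(\omega_2)$. This produces terms $U_1,\ldots,U_m$ with load $L_U\le\epsilon^2\PP$. All $m+2$ terms together form a balanced combination, whose kernel we call $\mathsf A$. Expanding squares gives
\begin{align*}
\Bigl[X_1+X_2+\sum_jU_j\Bigr]-[X_1+X_2]
={}&m\epsilon\sum_i[X_i]+\Bigl(\frac2\epsilon+m\Bigr)\sum_j[U_j]\\
&-\sum_{i,j}\bigl[\epsilon^{1/2}X_i-\epsilon^{-1/2}U_j\bigr]-\sum_{j<l}[U_j-U_l].
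\end{align*}
Let $L=m\epsilon L_X+(2/\epsilon+m)L_U$. Taking expectations,
\[
\mathsf A-\mathsf B=\int[x]\,dL-\mathsf B'',
\]
where $\mathsf B''$ is the kernel of a mixture of $2$-combinations with total load $L-L_U\le L$.

Choose $\epsilon$ so that $m\epsilon M+2\epsilon+m\epsilon^2\le\delta$. Then $dL=\kappa\,d\PP$ with $0\le\kappa\le\delta$. The $1$-combination $(\sqrt{\delta-\kappa(\omega)},\omega)$, with $\omega\sim\PP$, has kernel $\delta K-\int[x]\,dL$ and load $\delta\PP-L$. Mixing it with the combination for $\mathsf B''$ gives a $2$-combination with load at most $\delta\PP$ and kernel $\mathsf B'=\mathsf B''+\delta K-\int[x]\,dL$. This proves \eqref{eq:exchange}.

\paragraph{Step 3: iteration}
Starting from $\mathsf B_0=0$, apply Step~2 repeatedly to get
\[
\mathsf B_{l-1}+2^{-l}K=\mathsf A_l+\mathsf B_l,\qquad0\preceq\mathsf B_l\preceq2^{1-l}K\qquad(l\ge1).
\]
Summing over $l$ gives $K=\sum_{l\ge1}\mathsf A_l$ entrywise. Mixing the corresponding balanced $(m+2)$-combinations, with a random sign, gives the required realization. \qed

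\end{document}
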